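\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{define}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{Sparse Subspace Expanders and Low Rank Matrix Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rank expander is an operator $\A(X)=\sum_{i=1}^dG_iXG_i^T$ that compresses $n\times n$ matrices to size $m\times m$, while multiplying the rank of every PSD matrix of rank at most $r_0$ by nearly $d$. Khajehnejad, Oymak and Hassibi showed that dense Gaussian matrices $G_i$ achieve this with the optimal orders $m=O(\sqrt{nr_0})$ and $d=O(\sqrt{n/r_0})$, and asked whether sparse matrices can be used. We show that the same orders are achieved, for all $n$ and $r_0$ in the compressive range, by matrices with a single $1$ in each column and zeros elsewhere. The number of nonzero entries falls from $dmn$ to $dn$, which is the least possible up to the loss factor $1-\eps$. As a result, every PSD matrix of rank $r$ can be recovered by linear algebra from $O(nr)$ measurements of this form, each of which is a sum of entries.
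\end{abstract}

\section{Introduction}
Rank minimization asks for the matrix of least rank that agrees with given linear measurements. Its theory runs parallel to that of compressed sensing, and in both problems Gaussian measurements and convex programming are the standard tools \cite{RFP}. Compressed sensing also has a combinatorial alternative. The adjacency matrix of an unbalanced expander graph is binary and sparse, and it supports fast recovery of nonnegative sparse vectors \cite{KDXH}.

Khajehnejad, Oymak and Hassibi \cite{KOH} carried this approach over to positive semidefinite (PSD) matrices. Their operators have the form $\A(X)=\sum_{i=1}^dG_iXG_i^T$ with $G_i\in\R^{m\times n}$, and they are required to raise every rank $r\le r_0$ to more than $(1-\eps)dr$. The main theorem of \cite{KOH} says that Gaussian $G_i$ do so with $m=O(\sqrt{nr_0})$ and $d=O(\sqrt{n/r_0})$. These matrices have $\Theta(n^2)$ nonzero real entries in total, so the sparsity of expander graphs is lost. Sparse binary matrices were tested numerically in \cite{KOH}, and the existence of sparse rank expanders was left as an open problem.

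Such tuples of matrices have since been studied mostly under the name of dimension expanders, with expansion by $(1-\eps)d$ called lossless. Reineke \cite{Rei} found the exact expansion of generic tuples over algebraically closed fields, including rectangular ones, and Jezernik and Reineke \cite{JR} treated uniformly random square matrices over finite fields. Explicit constructions were given in \cite{LZ,FG}, and explicit lossless ones over large finite fields by Guruswami, Resch and Xing \cite{GRX}. None of the lossless results among these provides sparse matrices. The closest sparse construction is that of Bourgain and Yehudayoff \cite{BY}, whose monotone expander graphs give binary dimension expanders through an observation of Dvir and Shpilka \cite{DS}; see also \cite{DW,JMRW}. Those matrices are square, and no improvement of the graphs can make them both lossless and compressive. A monotone matching between $n$ and $m$ points has at most $m$ edges, whereas lossless expansion needs more than $(1-\eps)n$ nonzero entries per matrix on average. Can sparse matrices compress by an arbitrary ratio $n/m$ and expand losslessly, with the optimal degree $d=O(n/m)$?

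In this paper we show that they can, with one entry equal to $1$ in each column. To our knowledge this was not known even with a bounded number of arbitrary real entries per column. We first reduce the problem to two statements about finite ordered sets, using functions on an algebraic curve to control cancellation. We then prove these statements. Finally, we derive the recovery guarantee and extend the result to other weights and fields. The gain over \cite{KOH} is in the structure of the operator. The constants, which depend only on $\eps$, are much larger than in the Gaussian case, and the construction involves random choices.

Several ideas come from earlier work. Leading coordinates are used as in \cite{DS}. Bounding a loss of rank by the zeros of a determinant is the method of \cite{GK,FG}, which was applied on curves in \cite{GXY}. Increasing maps are obtained from the M\"obius action as in \cite{BY,BISG}, with the spectral gap taken from Hecke operators in the spirit of \cite{LPS}. Combining a large spectral object with small random ones follows \cite{CRVW,Gol}, and products of this kind were shown to preserve monotonicity in \cite{DW}. Our small objects are iterated random lifts, as in \cite{BL}.

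\section{Basic Definitions and Lemmas}
Write $[N]=\{0,\dots,N-1\}$. Products of ordered sets are ordered lexicographically, so that $[K]\times[N]$ is identified with $[KN]$. Increasing always means strictly increasing. Standard basis vectors are denoted by $\e_j$. For a nonzero vector $u$ over any field, $\lead(u)$ is the index of its first nonzero coordinate. For a subspace $U$, put $\lead(U)=\{\lead(u):0\ne u\in U\}$. By Gaussian elimination, $|\lead(U)|=\dim U$.

We use three known results.

\begin{lem}\label{lem:chernoff}
{\bf (Chernoff bound)}
Let $X_1,X_2,\dots$ be finitely many random variables in $[0,M]$, revealed in order, where $X_i$ has conditional mean at most a constant $\mu_i$ given the past. If $t\ge6\sum\mu_i$, then $\Prob(\sum X_i\ge t)\le2^{-t/M}$.
\end{lem}
This follows from Markov's inequality, since $\E\,4^{\sum X_i/M}\le\prod(1+3\mu_i/M)\le e^{t/(2M)}$.

\begin{lem}\label{lem:hecke}
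{\bf (Norm of Hecke operators, \cite{GJ,COU})}
Let $\Lambda=SL_2(\mathbb Z)$. For a prime $p$, let $\mathcal M_p=\{p^{-1/2}A:A\in\mathbb Z^{2\times2},\ \det A=p\}$, which is a union of $p+1$ cosets $\Lambda\gamma$. The operator
\[
(\mathcal H_pf)(g)=\frac1{p+1}\sum_{\Lambda\gamma\subset\mathcal M_p}f(\gamma g)
\]
has norm at most $cp^{-1/5}$ on the functions of mean zero in $L^2(\Lambda\backslash SL_2(\R))$, where $c$ is absolute.
\end{lem}
Better exponents are known, but we do not need them.

\begin{lem}\label{lem:curves}
{\bf (Curves with many points, \cite{EHK})}
There is an absolute $c'>0$ such that, for every prime power $q$ and every $g\ge0$, some smooth, projective, geometrically irreducible curve of genus $g$ over $\F_q$ has at least $c'g\log q$ rational points.
\end{lem}

\section{Rank Expanders and Binary Operators}
\begin{define}[\cite{KOH}]
A linear operator $\A:\R^{n\times n}\to\R^{m\times m}$ with $m<n$ is an $(\eps,d,r_0,n)$-rank expander if
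\begin{enumerate}
\item it maps PSD matrices to PSD matrices;
\item $\rank\A(X)\le d\rank X$ for every symmetric $X$;
\item $\rank\A(P)>(1-\eps)dr$ for every orthogonal projection $P$ of rank $r$ with $1\le r\le r_0$.
\end{enumerate}
\end{define}

\subsection{Proposed Measurement Operator}
Given maps $h_1,\dots,h_d:[n]\to[m]$, we set
\begin{equation}\label{eq:op}
G_i\e_j=\e_{h_i(j)},\qquad \A(X)=\sum_{i=1}^dG_iXG_i^T.
\end{equation}
Thus $\A(X)$ is formed by adding each entry $X_{jj'}$ to the $d$ positions $(h_i(j),h_i(j'))$. This takes $dn^2$ additions and no multiplications. Conditions 1 and 2 hold for any matrices $G_i$. The range of a sum of PSD matrices is the sum of their ranges, so
\begin{equation}\label{eq:range}
\range\A(X)=\sum_{i=1}^dG_i(\range X)\qquad\text{for PSD }X.
\end{equation}
Condition 3 is therefore a statement about subspaces.

\subsection{Existence of Sparse Rank Expanders}
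\begin{thm}\label{thm:main}
{\bf Existence of Sparse Rank Expanders.}
For every $0<\eps<1$ there are constants $C_1,C_2$ with the following property. Let $m<n$, $d$ and $r_0$ be positive integers with
\begin{equation}\label{eq:params}
m\ge C_1dr_0,\qquad md\ge C_2n.
\end{equation}
Then there are matrices $G_1,\dots,G_d\in\{0,1\}^{m\times n}$, each with exactly one $1$ in every column, such that
\begin{equation}\label{eq:expand}
\dim(G_1U+\dots+G_dU)>(1-\eps)d\dim U
\end{equation}
for every nonzero subspace $U\subset\CC^n$ of dimension at most $r_0$. In particular, the operator \eqref{eq:op} is an $(\eps,d,r_0,n)$-rank expander.
\end{thm}

Equality in \eqref{eq:params} gives $m=\sqrt{C_1C_2nr_0}$ and $d=\sqrt{C_2n/(C_1r_0)}$, which is the form of the parameters in \cite{KOH}. Let us see why little room is left. Suppose that arbitrary matrices $G_i$ satisfy \eqref{eq:expand}. Then $m>(1-\eps)dr_0$, and $md\ge n$ because the $G_i$ have no common kernel. So both parts of \eqref{eq:params} are necessary up to constants. Taking $U$ to be the span of $\e_j$ shows that column $j$ is nonzero in more than $(1-\eps)d$ of the matrices. Hence they have more than $(1-\eps)dn$ nonzero entries in total, while ours have $dn$. The same count shows that the ensemble simulated in \cite{KOH}, which has one nonzero entry per \emph{row}, never satisfies \eqref{eq:expand} when $m\le(1-\eps)n$.

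From now on $\delta=\eps/10$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and the meaning of ``large'', depend only on $\delta$. The proof uses maps that are increasing on each of several pieces of their domain.

\begin{define}
An $(s,k,\eta)$-spreader on $[K]\times[N]$ is a family of maps $T_l:[K]\times[N]\to[N']$, $l\in[L]$, such that
\begin{enumerate}
\item every $T_l(x,\cdot)$ is increasing;
\item every $S\subset[K]\times[N]$ with $|S|\le s$ has subsets $S_l$ with $\sum_l|S_l|\ge(1-\eta)L|S|$, such that $T_l$ takes no value more than $k$ times on $S_l$.
\end{enumerate}
The indices $l$ are its seeds, and $N'/N$ is its stretch. The numbers $s,k$ need not be integers.
\end{define}

The next two lemmas are proved in Section \ref{sec:spread}. It is essential in the first that the number of seeds does not grow with the compression ratio $b$.

\begin{lem}\label{lem:condense}
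{\bf Condensing.}
There is $L_0=L_0(\delta)$ such that, for all large integers $b$ and all integers $r\ge1$, there is an $(r,1,3\delta)$-spreader on $[b]\times[br]$ with $L_0$ seeds and stretch $O(1)$.
\end{lem}

\begin{lem}\label{lem:expand}
{\bf Expanding.}
For all large integers $d$ and all integers $r\ge1$, there are increasing maps $E_1,\dots,E_d:[dr]\to[N']$ with $N'=O(dr)$, such that $|\bigcup_iE_i(S)|\ge(1-4\delta)d|S|$ whenever $|S|\le r$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We build weighted matrices over $\F=\overline{\F}_2$, remove the weights, and then pass to $\CC$.

\medskip\noindent{\bf Step 1: The weighted matrices.}
The constants $C_1$ and $C_2$ will be fixed in Step 4. Put
\[
d_0=\lfloor d/L_0\rfloor,\qquad b=\lfloor\delta d_0/3\rfloor,\qquad r=\lfloor m/(C_1d)\rfloor\ge r_0.
\]
Since $m<n$, we have $d>C_2$. We may therefore assume that $d_0$ and $b$ are large, that $L_0d_0\ge(1-\delta)d$, and that $b\ge\delta d_0/6$.

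Let $T_l:[b]\times[br]\to[t]$, $l\in[L_0]$, be given by Lemma \ref{lem:condense}, so $t=O(br)$. Apply Lemma \ref{lem:expand} with $d_0$ in place of $d$ and a constant multiple of $r$ in place of $r$. This gives increasing maps $E_1,\dots,E_{d_0}:[t]\to[t']$, with $t'=O(d_0r)$, which expand sets of size at most $r$ by the factor $(1-4\delta)d_0$.

Fix a power $q_0$ of $2$ with $c'\log q_0\ge7/\delta$. By Lemma \ref{lem:curves}, some curve of genus $b$ over $\F_{q_0}$ has distinct rational points $P_\infty,P_1,\dots,P_{d_0}$. By the Riemann--Roch theorem, for each $x\in[b]$ there is a function $f_x$, defined over $\F_{q_0}$, whose only pole is at $P_\infty$ and has order exactly $3b-x$. Let $\mathbb K$ be the function field of the curve over $\F$. Define matrices $\Phi_l$ over $\mathbb K$ and $\widetilde G_{l,i}$ over $\F$ by
\[
\Phi_l\e_z=f_x\,\e_{T_l(z)},\qquad
\widetilde G_{l,i}\e_z=f_x(P_i)\,\e_{(l,E_i(T_l(z)))},\qquad z=(x,v)\in[b]\times[br].
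\]
We write $\Phi_l(P_i)$ for the value of $\Phi_l$ at $P_i$.

\medskip\noindent{\bf Step 2: Rank over the function field.}
Let $U\subset\F^{[b]\times[br]}$ have dimension at most $r$. Put $S=\lead(U)$, and let $S_l\subset S$ be the subsets provided by the spreader. For $z=(x,v)\in S$, choose $u_z\in U$ with $\lead(u_z)=z$. The coordinates $u_z(x',v')$ vanish for $x'<x$, and $f_{x'}/f_x$ vanishes at $P_\infty$ for $x'>x$. Hence $f_x^{-1}\Phi_lu_z$ is regular at $P_\infty$, and its value there is
\[
\sum_{v'}u_z(x,v')\,\e_{T_l(x,v')}.
\]
This vector has lead $T_l(z)$, because $T_l(x,\cdot)$ is increasing. For $z\in S_l$ these leads are distinct, so the values are independent. It follows that the vectors $\Phi_lu_z$, $z\in S_l$, are independent over $\mathbb K$.

\medskip\noindent{\bf Step 3: Most leads survive evaluation.}
Fix $l$. Let $M$ be the matrix with columns $\Phi_lu_z$, $z\in S_l$, and let $B_l$ be the set of leads of its column span over $\mathbb K$. Then $|B_l|=|S_l|$, and the minor $\theta$ of $M$ on the rows $B_l$ is nonzero. We claim that
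\begin{equation}\label{eq:stable}
|B_l\setminus\lead(\Phi_l(P_i)U)|\le\ord_{P_i}\theta.
\end{equation}
The entries of $M$ lie in the local ring at $P_i$, which is a discrete valuation ring. In the first nonzero row, use an entry of least valuation to clear the others by column operations, and continue with the remaining columns. These operations are defined over the local ring and do not change $\theta$. The resulting columns have distinct leads, which must form $B_l$. Thus $\theta$ is, up to sign, the product of their leading entries, and at most $\ord_{P_i}\theta$ of those entries vanish at $P_i$. Every other column evaluates at $P_i$ to a vector of $\Phi_l(P_i)U$ with the same lead. This proves \eqref{eq:stable}.

The only possible pole of $\theta$ is at $P_\infty$, and it has order at most $3b|S_l|$. Consequently
\[
\sum_i\ord_{P_i}\theta\le3b|S_l|\le\delta d_0|S_l|.
\]
Since $E_i$ is increasing, $(l,E_i(y))$ is a lead of $\widetilde G_{l,i}U$ whenever $y$ is a lead of $\Phi_l(P_i)U$. Therefore
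\[
\dim\sum_i\widetilde G_{l,i}U\ge\Big|\bigcup_iE_i(B_l)\Big|-\delta d_0|S_l|\ge(1-5\delta)d_0|S_l|.
\]
Different seeds use disjoint rows. Summing over $l$ gives
\begin{equation}\label{eq:weighted}
\dim\sum_{l,i}\widetilde G_{l,i}U\ge(1-5\delta)(1-3\delta)L_0d_0\dim U\ge(1-9\delta)d\dim U.
\end{equation}

\medskip\noindent{\bf Step 4: Removing the weights.}
The weights take only $q_0=O(1)$ values, so we can record them in the row index. For $z=(x,v)$, set
\[
h_{l,i}(z)=\big(l,\ E_i(T_l(z)),\ f_x(P_i)\big)\in[L_0]\times[t']\times\F_{q_0},
\]
and let $G_{l,i}\e_z=\e_{h_{l,i}(z)}$. The single linear map $\Pi:\e_{(l,y,\lambda)}\mapsto\lambda\e_{(l,y)}$ satisfies $\Pi G_{l,i}=\widetilde G_{l,i}$ for all $l,i$. Hence \eqref{eq:weighted} holds for the binary matrices $G_{l,i}$ too.

They have $L_0t'q_0=O(dr)$ rows. We take $C_1$ to be the constant in this bound, so that there are at most $m$ rows. They have
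\[
b^2r\ge\Big(\frac{\delta d}{12L_0}\Big)^2\frac{m}{2C_1d}
\]
columns, which is at least $n$ once $C_2$ is large enough. Keep $n$ columns, add zero rows, and append $d-L_0d_0$ arbitrary matrices of the required form. As $9\delta<\eps$, we obtain $G_1,\dots,G_d$ satisfying \eqref{eq:expand} over $\F$.

\medskip\noindent{\bf Step 5: Passing to characteristic zero.}
Suppose that \eqref{eq:expand} fails for a complex subspace of dimension $s\le r_0$. Take an $n\times s$ basis matrix $V$ containing an identity submatrix. The condition
\[
\rank(G_1V\ \cdots\ G_dV)\le(1-\eps)ds
\]
is a system of polynomial equations over $\mathbb Z$ in the other entries of $V$. By the Nullstellensatz it has a solution in a number field. Fix a prime of this field above $2$, and multiply $V$ on the right by the inverse of an $s\times s$ submatrix whose determinant has least valuation. By Cramer's rule the new $V$ is integral at that prime, and it contains an identity submatrix. Its reduction has rank $s$ over $\F$, and vanishing minors still vanish after reduction. This contradicts Step 4.

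Finally, complexification gives \eqref{eq:expand} for real subspaces, and \eqref{eq:range} gives condition 3.
\end{proof}

\section{Construction of Spreaders}\label{sec:spread}
We lower the multiplicity $k$ in stages, using the following product.

\begin{lem}\label{lem:compose}
{\bf Composition.}
Let $T$ be an $(s,k,\eta)$-spreader on $[KD]\times[N]$, and let $T'$ be a $(k,k',\eta')$-spreader on $[K]\times[D]$. Then there is an $(s,k',\eta+\eta')$-spreader on $[K]\times[DN]$. Its number of seeds and its stretch are the products of those of $T$ and $T'$.
\end{lem}
\begin{proof}
For the seed $(l,l')$, use the map
\[
(x,(a,v))\mapsto\big(T'_{l'}(x,a),\ T_l((x,a),v)\big),
\]
which is increasing in $(a,v)$. Given $S$, take the subsets $S_l$ provided by $T$. Each fiber of $T_l$ in $S_l$ projects injectively onto a subset of $[K]\times[D]$ of size at most $k$. Apply the property of $T'$ to each of these subsets. In total a fraction at least $(1-\eta)(1-\eta')$ is retained.
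\end{proof}

\subsection{Spreaders of Arbitrary Length}
\begin{lem}\label{lem:mix}
There is an absolute integer $C_0$ such that, for every large prime $p$ and every $N\ge1$, there is a nonempty list $\Gamma$ of at most $C_0p^2$ increasing maps $[N]\to[C_0N]$ satisfying
\[
\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}|\gamma(A)\cap B|\le C_0\Big(\frac{|A||B|}N+p^{-1/5}\sqrt{|A||B|}\Big)
\]
for all $A\subset[N]$ and $B\subset[C_0N]$.
\end{lem}
\begin{proof}
All constants in this proof are absolute. Let $SL_2(\R)$ act by M\"obius transformations and put $\pi(g)=g(0)$. Let $\nu$ be the Haar measure that gives $\Lambda\backslash SL_2(\R)$ mass one. Choose a small neighborhood $\Omega$ of the identity which injects into this quotient, has $\pi(\Omega)\subset(-1,1)$, and consists of maps with derivative in $[1/2,2]$ on $[-1,1]$. Choose a symmetric open neighborhood $\Omega_1$ with $\Omega_1^3\subset\Omega$. Near the identity, $\pi$ is one coordinate of a smooth chart. Hence there are $\alpha,c_1,c_2>0$ with $[0,\alpha)\subset\pi(\Omega_1)$ and
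\begin{equation}\label{eq:chart}
\nu(\Omega_1\cap\pi^{-1}Y)\ge c_1|Y|\ \text{ for }Y\subset[0,\alpha),\qquad
\nu(\Omega\cap\pi^{-1}Y)\le c_2|Y|\ \text{ for }Y\subset\R,
\end{equation}
where $Y$ is measurable and $|Y|$ is its Lebesgue measure.

For measurable $F,F'\subset\Omega$, apply Lemma \ref{lem:hecke} to the indicators of their images in the quotient. Unfolding the sum over cosets gives
\begin{equation}\label{eq:unfold}
\Big|\frac1{p+1}\sum_{\gamma\in\mathcal M_p}\nu(F\cap\gamma^{-1}F')-\nu(F)\nu(F')\Big|\le cp^{-1/5}\sqrt{\nu(F)\nu(F')}.
\end{equation}
Put $\Gamma=\mathcal M_p\cap\Omega_1^2$. The underlying integer matrices have entries $O(\sqrt p)$, so $|\Gamma|=O(p^2)$. When $F=F'=\Omega_1$, only elements of $\Gamma$ contribute to \eqref{eq:unfold}, each at most $\nu(\Omega_1)$. Thus $|\Gamma|\ge\nu(\Omega_1)p/2$ for large $p$.

Given $A'\subset[0,\alpha)$ and $B'\subset\R$, take $F=\Omega_1\cap\pi^{-1}A'$ and $F'=\Omega\cap\pi^{-1}B'$. For $\gamma\in\Gamma$ we have $\gamma\Omega_1\subset\Omega$, so $F\cap\gamma^{-1}F'=\Omega_1\cap\pi^{-1}(A'\cap\gamma^{-1}B')$. Now \eqref{eq:chart} and \eqref{eq:unfold} give
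\begin{equation}\label{eq:cont}
\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}|A'\cap\gamma^{-1}B'|=O\big(|A'||B'|+p^{-1/5}\sqrt{|A'||B'|}\big).
\end{equation}

To discretize, cover $[-1,1)$ by $O(N)$ consecutive half-open cells of length $\alpha/(2N)$. Let $\gamma$ send $v\in[N]$ to the index of the cell containing $\gamma(\alpha v/N)$. This map is increasing, since the derivative is at least $1/2$. Let $A'$ be the union of the intervals $[\alpha v/N,\alpha(v+1)/N)$ for $v\in A$. Let $B'$ be the $2\alpha/N$-neighborhood of the cells indexed by $B$. Then $|A'|=\alpha|A|/N$ and $|B'|\le5\alpha|B|/N$, while $|A'\cap\gamma^{-1}B'|\ge\alpha|\gamma(A)\cap B|/N$. The lemma follows from \eqref{eq:cont}.
\end{proof}

\begin{lem}\label{lem:outer}
There is $\mu_0=\mu_0(\delta)\in(0,1)$ with the following property. Suppose that
\[
0<\sigma\le\mu\le\mu_0,\qquad \mu^{\delta L}\le\sigma^{100},\qquad K\ge L^2\sigma^{-45}.
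\]
Then for every $N$ there is a $(\sigma KN,\sigma K/\mu,\delta)$-spreader on $[K]\times[N]$ with $L$ seeds and stretch $C_0$.
\end{lem}
\begin{proof}
Take $\Gamma$ from Lemma \ref{lem:mix} for a prime $p\in[\sigma^{-10},2\sigma^{-10}]$. Put $\beta=2C_0\mu$ and $\xi=\sigma^{23}/L$. For small $\mu_0$ we have $|\Gamma|\le\sigma^{-21}$, $12\beta^{\delta/2}\le\mu^{\delta/4}$ and $\sigma\le\delta/4$.

Choose the maps $T_l(x,\cdot)$ independently and uniformly from $\Gamma$. Given sublists $\Gamma_l\subset\Gamma$, $l\in[L]$, of density at most $\beta$, call $x$ bad if $T_l(x,\cdot)\in\Gamma_l$ for at least $\delta L/2$ seeds. This has probability at most
\[
2^L\beta^{\delta L/2}\le6^{-L}\mu^{\delta L/4}\le\xi/6.
\]
By Lemma \ref{lem:chernoff}, there are $\xi K$ or more bad $x$ with probability at most $2^{-\xi K}<2^{-L|\Gamma|}$. We can therefore fix $T$ so that every such tuple of sublists has fewer than $\xi K$ bad $x$.

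Let $|S|\le\sigma KN$, and let $B_l$ be the set of values that $T_l$ takes more than $\sigma K/\mu$ times on $S$. Then $|B_l|\le\mu N$ and $|B_l|\le|S|/(\sigma K)$. Put $\Gamma_l(v)=\{\gamma:\gamma(v)\in B_l\}$, and let $A_l$ be the set of $v$ for which this sublist has density above $\beta$. Lemma \ref{lem:mix} gives
\[
2\mu|A_l|\le\mu|A_l|+\sigma^2\sqrt{|A_l||B_l|},\qquad\text{so}\qquad K|A_l|\le K\sigma^2|B_l|\le\sigma|S|.
\]
For $v\in A_l$, replace $\Gamma_l(v)$ by the empty list. At most $|\Gamma|\sum_l|B_l|\le L\sigma^{-22}|S|/K$ points $v$ have some nonempty $\Gamma_l(v)$. Multiplying by $\xi K$, we see that at most $\sigma|S|$ pairs $(x,v)$ have $x$ bad for $(\Gamma_l(v))_l$.

We now count the pairs $(z,l)$ with $z=(x,v)\in S$ and $T_l(z)\in B_l$. At most $\sigma L|S|$ have $v\in A_l$, at most $\sigma L|S|$ have $x$ bad, and at most $\delta L|S|/2$ remain. The total is at most $\delta L|S|$, so we may take $S_l=S\setminus T_l^{-1}(B_l)$.
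\end{proof}

\subsection{Random Shift Maps}
Let $1\le w\le q$ and $J\ge1$ be integers. A \emph{shift map} $\psi:[q]^J\to[q+w]^J$ has the form
\[
\psi(a)_j=a_j+\tau(a_1,\dots,a_{j-1}),\qquad 1\le j\le J,
\]
with a shift $\tau\in[w]$ attached to every prefix, including the empty one. It is increasing and has stretch $(1+w/q)^J$, which is less than $3$ when $w\le q/J$. It also acts on prefixes. In a \emph{random} shift map, all shifts are independent and uniform.

\begin{lem}\label{lem:lift}
Let $Q\in\{2,3\}$, and suppose that $H=\lfloor w^2/(12q)\rfloor\ge1$. Let each element $\omega$ of a finite set $\mathcal E$ carry labels $o_1(\omega),\dots,o_Q(\omega)$ from a finite set $V$, with no $Q$-tuple of labels occurring more than $K_0$ times. Let $\psi_{\omega,1}$ be fixed shift maps, and let $\psi_{\omega,i}$, $2\le i\le Q$, be independent random shift maps. Put $Z=Q|V|(2q)^J$ and $\Delta=3Jq\log_2Z$.

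With probability at least $1-2/Z$, the following holds for all $B_1,\dots,B_Q\subset V\times[q+w]^J$. The number of $(\omega,a)\in\mathcal E\times[q]^J$ with $(o_i(\omega),\psi_{\omega,i}(a))\in B_i$ for every $i$ is at most
\[
K_0\big(2H^{1-Q}\big)^J\prod_i|B_i|+\Delta\sum_i|B_i|.
\]
\end{lem}
\begin{proof}
For $B_i\subset V\times[q+w]^j$, let $I_j(B_1,\dots,B_Q)$ be the same count over prefixes $a\in[q]^j$. We show by induction that
\begin{equation}\label{eq:ind}
I_j(B_1,\dots,B_Q)\le K_0\big(2H^{1-Q}\big)^j\prod_i|B_i|+\frac{j\Delta}J\sum_i|B_i|.
\end{equation}
This is clear for $j=0$. Condition on the shifts for the first $j-1$ digits, assume \eqref{eq:ind} for $j-1$, and fix sets $B_i$ at level $j$ of total size $s\ge1$.

For $(\omega,a)\in\mathcal E\times[q]^{j-1}$, let $c_i\le2q$ be the number of one-digit extensions of $(o_i(\omega),\psi_{\omega,i}(a))$ in $B_i$. Let $X$ be the number of extensions of $(\omega,a)$ counted by $I_j$. These variables $X$ are independent, and
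\[
X\le\min(q,c_1,\dots,c_Q),\qquad \E X\le w^{1-Q}\prod_ic_i.
\]
Define
\[
\phi=H^{1-Q}\prod_i\min(c_i,H)+\max\big(0,\min_ic_i-H\big).
\]
If at most one $c_i$ is below $H$, then $\phi=\min_ic_i\ge X$. Otherwise $\E X\le H\phi/w$ when $Q=2$, and $\E X\le2qH\phi/w^2$ when $Q=3$. In both cases $\E X\le\phi/6$. Apply Lemma \ref{lem:chernoff} to the pairs $(\omega,a)$ of this second kind. It gives
\[
I_j(B_1,\dots,B_Q)\le\sum_{\omega,a}\phi+\Delta s/J
\]
except with probability $2^{-\Delta s/(Jq)}=Z^{-3s}$. There are at most $Z^s$ tuples of total size $s$. So this bound holds for all tuples, except with probability $2Z^{-2}$.

For $t\ge1$, let $B_i^t$ be the set of elements at level $j-1$ having at least $t$ extensions in $B_i$. Then
\[
\sum_{\omega,a}\phi=H^{1-Q}\sum_{1\le t_1,\dots,t_Q\le H}I_{j-1}(B_1^{t_1},\dots,B_Q^{t_Q})+\sum_{t>H}I_{j-1}(B_1^t,\dots,B_Q^t).
\]
Insert the induction hypothesis, and use $\sum_t|B_i^t|=|B_i|$ and $|B_i^t|\le|B_i|/t$. In each of the two parts, the product terms contribute at most $K_0(2H^{1-Q})^{j-1}H^{1-Q}\prod_i|B_i|$. The linear terms of the two parts together contribute $(j-1)\Delta s/J$. This proves \eqref{eq:ind}. The total failure probability is at most $2JZ^{-2}\le2/Z$.
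\end{proof}

\subsection{Condensing with Boundedly Many Seeds}
In this subsection $b$ is large and $k_0=\exp((\log b)^{0.4})$. One lemma lowers the multiplicity to $k_0$, and another lowers it to $1$.

\begin{lem}\label{lem:middle}
Let $K\le2b^{1.1}$ and $b^{1/2}\le D^*\le b^{100}$. For some integer $D\in[D^*,2D^*]$, there is a $(b^{-0.7}D,k_0,\delta)$-spreader on $[K]\times[D]$ with $L=\lceil4/\delta\rceil$ seeds and stretch at most $3$.
\end{lem}
\begin{proof}
Take $J=\lceil(\log b)^{0.7}\rceil$, $q=\lceil(D^*)^{1/J}\rceil$, $w=\lfloor q/J\rfloor$ and $D=q^J$. Then $\log q=\Theta((\log b)^{0.3})$, so $D\le2D^*$ for large $b$. Let the $T_l(x,\cdot)$ be independent random shift maps.

For each triple of distinct seeds, condition on the maps of the first seed and apply Lemma \ref{lem:lift} with $Q=3$, $\mathcal E=[K]$, $|V|=1$ and $K_0=K$. Since $Z\ge b^{1/2}$, we can fix $T$ so that the conclusion holds for all triples. Here $H=\Theta(q/J^2)$, and hence
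\[
(2q^2/H^2)^J=b^{o(1)},\qquad \Delta=\exp\big(O((\log b)^{0.3})\big)=o(k_0).
\]
Let $|S|\le b^{-0.7}D$. Let $B_l$ be the set of values that $T_l$ takes more than $k_0$ times on $S$, so $|B_l|\le|S|/k_0$. The number of $z$ with $T_l(z)\in B_l$ for all seeds of a given triple is at most
\[
K(2/H^2)^J|S|^3+\frac{3\Delta|S|}{k_0}\le\Big(2b^{-0.3}(2q^2/H^2)^J+\frac{3\Delta}{k_0}\Big)|S|=o(|S|).
\]
Thus all but $\delta|S|/2$ elements of $S$ satisfy $T_l(z)\in B_l$ for at most $2\le\delta L/2$ seeds. Take $S_l=S\setminus T_l^{-1}(B_l)$.
\end{proof}

\begin{lem}\label{lem:inner}
For some integer $D_0\in[b^{0.1},2b^{0.1}]$, there is a $(k_0,1,\delta)$-spreader on $[b]\times[D_0]$ with $L=\lceil120/\delta\rceil$ seeds and stretch at most $3$.
\end{lem}
\begin{proof}
Take $J=\lceil(\log b)^{1/2}\rceil$, $q=\lceil b^{0.1/J}\rceil$, $w=\lfloor q/J\rfloor$ and $D_0=q^J$. For large $b$,
\[
D_0\le2b^{0.1},\qquad b\le q^{10J},\qquad k_0\le2^{J/2},\qquad k_0^2/w\le q^{-1/2},\qquad q\ge2^{L+1}.
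\]
Let the $T_l(x,\cdot)$ be independent random shift maps. Call a nonempty set $S$ of size at most $k_0$ a \emph{core} if each of its elements collides with some other element of $S$ under at least $\delta L$ seeds.

It suffices to find $T$ without a core. Indeed, any nonempty $S$ of size at most $k_0$ then has an element that collides under fewer than $\delta L$ seeds. Put it in $S_l$ for all the other seeds, delete it from $S$, and repeat. Each $T_l$ is injective on the resulting $S_l$.

The prefixes $(x,a_1,\dots,a_j)$ of the elements of a core form a forest. Let $n_j$ be the number of nodes at level $j$, so that $1\le n_0\le\dots\le n_J\le2^{J/2}$. Some $j^*>J/2$ has $n_{j^*}\le2n_{j^*-1}$. Cut the forest at level $j^*$, and let $M=n_0+\dots+n_{j^*-1}$ be the number of internal nodes. The cut forest has at most $3M$ nodes and at most $2M/J$ roots. Choosing its shape, its roots and its digits, we find that for given $M$ the number of possible cut forests is at most
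\[
4^{3M}b^{2M/J}q^{3M}\le q^{26M}.
\]

Say that two distinct internal nodes at the same level \emph{meet} under seed $l$ if a child of one and a child of the other have the same image under $T_l$. Colliding elements have different first coordinates, so their ancestors are distinct at every level. Hence, in a forest that comes from a core, every internal node meets another under at least $\delta L$ seeds. Order each level lexicographically. For this order or its reverse, at least $\delta LM/2$ pairs $(u,l)$ are such that $u$ meets an earlier node under $l$.

Now fix a forest and one of the two orders, and reveal the shifts level by level in that order. For $u$ to meet an earlier node under $l$, its shift must take one of at most $k_0^2$ values determined by the past. This has conditional probability at most $k_0^2/w\le q^{-1/2}$. The fixed forest therefore comes from a core with probability at most
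\[
2\cdot2^{LM}q^{-\delta LM/4}\le q^{-29M}.
\]
So a core exists with probability at most $\sum_{M\ge1}q^{-3M}<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:condense}]
Take $D_0$ from Lemma \ref{lem:inner}, and put
\[
K=bD_0,\qquad N_0=br/D_0,\qquad D^*=\min(N_0,b^{100}),\qquad N=\lceil N_0/D^*\rceil.
\]
Since $K\le2b^{1.1}$ and $N_0\ge b^{0.9}/2$, Lemma \ref{lem:middle} applies and gives an integer $D$. We claim that there is an $(r,b^{-0.7}D,\delta)$-spreader on $[KD]\times[N]$ with $L_1=\lceil2000/\delta\rceil$ seeds and stretch at most $C_0$.

If $N_0\le b^{100}$, then $N=1$ and $r=N_0D_0/b\le2b^{-0.9}D\le b^{-0.7}D$, so constant maps suffice. Otherwise apply Lemma \ref{lem:outer} with $\sigma=b^{-2}$, $\mu=b^{-0.1}$ and $KD$ in place of $K$. Its hypotheses hold because $\mu^{\delta L_1}\le b^{-200}$ and $KD\ge b^{101}\ge L_1^2b^{90}$. It handles sets of size $b^{-2}KDN\ge r$, with multiplicity $b^{-1.9}KD\le b^{-0.7}D$. This proves the claim.

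Use Lemma \ref{lem:compose} to combine this spreader with that of Lemma \ref{lem:middle}, and then with that of Lemma \ref{lem:inner}. The result is an $(r,1,3\delta)$-spreader on $[b]\times[D_0DN]$, with stretch at most $9C_0$ and a number of seeds that depends only on $\delta$. Since $br\le D_0DN\le4br$, its restriction to $[b]\times[br]$ has stretch at most $36C_0$.
\end{proof}

\subsection{Expansion}
\begin{proof}[Proof of Lemma \ref{lem:expand}]
{\bf Step 1:} We find $K=O(d^{1.2})$ and $N$ with $dr\le KN=O(dr)$, and an $(r,k,2\delta)$-spreader $T$ on $[K]\times[N]$ with $k=O(K/d)$, with $L\le d^{0.3}$ seeds, and with stretch $O(1)$.

If $r\le d^{0.2}$, take $K=dr$, $N=L=1$ and $k=r$. Otherwise put
\[
K=\lceil d^{1.2}\rceil,\qquad N_0=dr/K\ge1,\qquad D^*=\min(N_0,d^{50}),\qquad J=500,
\]
and take $q=w=\max(12,\lceil(D^*)^{1/J}\rceil)$ and $D=q^J$. Then $D^*\le D=O(D^*)$. Put also
\[
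\rho=K/(\mu_0d),\qquad k=2\cdot48^J\rho/\delta,\qquad L'=\lceil d^{0.2}\rceil.
\]
Let $T'_l(x,\cdot)$, for $(x,l)\in\mathcal E=[K]\times[L']$, be independent random shift maps. Apply Lemma \ref{lem:lift} with $Q=2$, labels $x$ and $l$, $K_0=1$, and all shifts of the first maps equal to zero. Here $H\ge q/24$ and $\Delta=O(d^{0.1}\log d)$. Fix $T'$ satisfying the conclusion.

Let $S\subset[K]\times[D]$ have size at most $\rho D$. Let $B$ be the set of pairs $(l,y)$ such that $T'_l$ takes the value $y$ more than $k$ times on $S$, so $|B|\le L'|S|/k$. The number of $(z,l)$ with $z\in S$ and $(l,T'_l(z))\in B$ is at most
\[
\frac{48^J}D|S||B|+\Delta(|S|+|B|)\le\Big(\frac\delta2+\frac\Delta{L'}+\frac\Delta k\Big)L'|S|\le\delta L'|S|.
\]
Thus $T'$ is a $(\rho D,k,\delta)$-spreader on $[K]\times[D]$ with stretch $2^J$.

If $N_0\le d^{50}$, then $r=KN_0/d\le\rho D$, and we take $T=T'$. Otherwise apply Lemma \ref{lem:outer} on $[KD]\times[N_1]$, where $N_1=\lceil N_0/D^*\rceil$, with $\sigma=1/d$, $\mu=\mu_0$ and $O(\log d)$ seeds. This is allowed since $KD\ge d^{51}$. As $KDN_1/d\ge r$, we get an $(r,\rho D,\delta)$-spreader. Its composition with $T'$ is the required $T$.

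\medskip\noindent{\bf Step 2:} Put $d'=\lfloor d/L\rfloor$ and $W=\lceil6dk/\delta\rceil=O(K)$. Choose $\tau_{l,i}\in[W]$ independently and uniformly, for $l\in[L]$ and $i\in[d']$. We claim that some choice satisfies
\begin{equation}\label{eq:translate}
\Big|\bigcup_{l,i}(A_l+\tau_{l,i})\Big|\ge(1-\delta)d'\sum_l|A_l|
\end{equation}
for all tuples of sets $A_l\subset[K]$ with $|A_l|\le k$.

Fix a tuple of total size $s\ge1$, and reveal the translates one at a time. The number of points of $A_l+\tau_{l,i}$ that were covered earlier is at most $k$, and its conditional mean is at most $|A_l|dk/W\le\delta|A_l|/6$. By Lemma \ref{lem:chernoff}, \eqref{eq:translate} fails with probability at most $2^{-\delta d's/k}$. There are at most $(KL)^s$ such tuples, and $d'/k=\Omega(d^{1/2})$. A union bound over all $s$ proves the claim.

The maps
\[
E_{l,i}(x,v)=\big(x+\tau_{l,i},\ T_l(x,v)\big)
\]
are increasing from $[K]\times[N]$ to an ordered set of size $O(dr)$. Given $S$ with $|S|\le r$, take the subsets $S_l$ provided by $T$. For each value $y$, apply \eqref{eq:translate} to the sets
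\[
A_l=\{x:\ (x,v)\in S_l\text{ and }T_l(x,v)=y\text{ for some }v\}.
\]
Summing over $y$, and using $d'L\ge d-d^{0.3}\ge(1-\delta)d$, we obtain
\[
\Big|\bigcup_{l,i}E_{l,i}(S)\Big|\ge(1-\delta)(1-2\delta)d'L|S|\ge(1-4\delta)d|S|.
\]
Restrict the maps to $[dr]$, and repeat some of them to obtain exactly $d$ maps.
\end{proof}

\section{Recovery from Sums of Entries}
The recovery algorithm of \cite{KOH} uses only the expansion property, so it applies to our operators. Given $Y=\A(X)$, it computes the subspace
\[
\mathcal S=\{u\in\R^n:\ G_iu\in\range Y\text{ for all }i\},
\]
and solves the linear system $\A(X')=Y$ over the symmetric matrices $X'$ with range in $\mathcal S$. We include a short version of the argument.

\begin{thm}\label{thm:recovery}
{\bf PSD Recovery.}
There is an absolute $c''>0$ such that, for all integers $1\le k\le c''n$, some operator of the form \eqref{eq:op} with $m^2=O(nk)$ and $d=O(\sqrt{n/k})$ has the following property. Every PSD matrix $X$ of rank at most $k$ is the only PSD matrix with measurements $\A(X)$, and the algorithm above returns it.
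\end{thm}

The proof uses the fact that expansion extends to matrices that are not PSD.

\begin{lem}\label{lem:general}
If the $G_i$ satisfy \eqref{eq:expand}, then $\rank\A(W)>(1-2\eps)ds$ for every $W\in\R^{n\times n}$ of rank $s$ with $1\le s\le r_0$.
\end{lem}
\begin{proof}
Write $W=V_1V_2^T$ with $V_1,V_2\in\R^{n\times s}$ of rank $s$. Then
\[
\A(W)=(G_1V_1\ \cdots\ G_dV_1)(G_1V_2\ \cdots\ G_dV_2)^T.
\]
Both block matrices have $ds$ columns and rank above $(1-\eps)ds$. Apply Sylvester's rank inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Apply Theorem \ref{thm:main} with $\eps=1/2$, $r_0=2k$, $d=\lceil\sqrt{C_2n/(C_1r_0)}\rceil$ and $m=\lceil C_1dr_0\rceil$. For small $c''$ we have $m<n$. A subspace of $\mathcal S$ of dimension $2k$ would expand inside $\range Y$ to dimension greater than $dk\ge\rank Y$. Hence $\dim\mathcal S<2k$. By \eqref{eq:range}, every PSD solution, including $X$, has range in $\mathcal S$. By Lemma \ref{lem:general}, $\A$ is injective on the matrices with range in $\mathcal S$.
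\end{proof}

\section{Extension to Other Weights and Fields}
The Gaussian ensemble of \cite{KOH} can itself be thinned to one entry per column.

\begin{thm}
{\bf Sparse Gaussian Expanders.}
Let $h_1,\dots,h_d$ be the maps given by Theorem \ref{thm:main}, and let $g_{ij}$ be independent standard Gaussian variables. With probability one, the matrices defined by $G_i\e_j=g_{ij}\e_{h_i(j)}$ satisfy \eqref{eq:expand}.
\end{thm}
\begin{proof}
For each dimension, failure of \eqref{eq:expand} is a Zariski closed condition on the pair $(g,U)$. Grassmannians are projective, so the weights $g\in\CC^{dn}$ for which some $U$ fails form a Zariski closed set. By Theorem \ref{thm:main}, this set omits the all-ones vector. Its real points therefore have Lebesgue measure zero.
\end{proof}

The proof of Theorem \ref{thm:main} also shows that the same binary matrices expand over $\overline{\F}_2$, and hence over $\F_2$. Taking $q_0$ to be a power of another prime gives the theorem over all finite fields of that characteristic, with constants that depend on the prime as well.

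Our maps $h_i$ are highly structured. We have not shown that uniformly random maps $[n]\to[m]$ give rank expanders, nor that recovery is stable under noise.

\end{document}
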